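\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\newcommand{\lr}[1]{\langle #1 \rangle}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Fr}{\mathrm{Fr}}
\newcommand{\D}{\blacklozenge}
\newcommand{\B}{\blacksquare}
\newcommand{\so}[1]{\mathsf{#1}}
\newcommand{\Each}{\mathit{Each}}
\newcommand{\Init}{\mathit{Init}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\val}{\mathrm{val}}
\allowdisplaybreaks

\begin{document}
\title{No Room for a Spy: The Modal Logic of Supervised Learning over Graphs with Forbidden Subdivisions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{No Room for a Spy}
\institute{}
\maketitle

\begin{abstract}
The \textit{modal logic of supervised learning (SLL)} of Baltag, Li and Pedersen describes a Teacher who corrects a Learner's path through a graph of inferences. Like sabotage modal logic and hybrid logic with the binder, it is undecidable and lacks the finite model property. We ask which graphs are responsible. Take any class of frames defined by forbidding subdivisions of finitely many finite graphs in the underlying undirected graph. This covers every minor-closed class and every bound on the degree. We prove that SLL is decidable over such a class exactly when some forbidden graph becomes planar after the removal of one vertex and has degree at most three at all its other vertices. In that case satisfiability is elementary if some forbidden graph is a forest, and \textsc{Tower}-complete otherwise. The finite model property holds exactly when some forbidden graph becomes a disjoint union of paths after the removal of one vertex. The same classification holds for sabotage modal logic, for hybrid logic with the binder, and for Learner's modality together with any one of Teacher's. In particular, all these logics are decidable over planar frames.
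\end{abstract}

\section{Introduction}\label{sec:intro}

In the \textit{supervised learning game} of Baltag, Li and Pedersen \cite{blp,blpj}, Learner tries to get from her axioms to a goal along conjectured inferences. Teacher may show her a correct inference that she has missed, remove a wrong one that she has not used, or refute one on her path and send her back. The logic SLL has a modality for each of these moves. Its authors prove that it lacks the finite model property and is undecidable. Both failures are familiar from \textit{sabotage modal logic (SML)} \cite{lr,abg} and from \textit{hybrid logic with $@$ and the binder $\downarrow$ (HL)} \cite{bs,abm}.

The proofs in \cite{blp} use a \textit{spy point} \cite{bs}, a node linked to all the cells of a grid or an order. The graphs on which such games are played need not contain anything of this kind. A planar network, for instance, may contain large grids and vertices of large degree, but it has no room for a vertex that sees a large grid. This raises three questions.

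\begin{itemize}
\item[$\bullet$] Is a spy point a convenience of the proofs, or is it the cause of undecidability?
\item[$\bullet$] Over which graphs can reasoning about the game be confined to finite models?
\item[$\bullet$] Where the logic is decidable, when is its complexity elementary?
\end{itemize}

We answer these questions for all classes of graphs with finitely many forbidden subdivisions. Such classes suit the game, since no move of Teacher leads out of them. To state the answer, we need some notions.

Graphs are simple and undirected. A \textit{subdivision} of $H$ is obtained by replacing its edges with internally disjoint paths. A graph \textit{omits} $H$ if none of its subgraphs is a subdivision of $H$. The \textit{graph of a frame} $\lr{W,R_1,R_2}$ has vertex set $W$, and two distinct nodes are adjacent if $R_1\cup R_2$ links them in some direction. For a set $\HH$ of finite graphs, $\Fr(\HH)$ is the class of frames, finite or infinite, whose graphs omit every member of $\HH$.

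\begin{definition}[Spy Graphs and Fans]
A finite graph $H$ is a \emph{spy graph} if it has a vertex $a$ such that $H-a$ is planar and every vertex other than $a$ has degree at most three in $H$. It is a \emph{fan} if it has a vertex $a$ such that $H-a$ is a disjoint union of paths. In both cases $a$ is called a \emph{hub}.
\end{definition}

Every fan is a spy graph. We treat \textit{six languages}: the language $\LL$ of SLL, its fragments $\LL_{\D\lr{-}_1}$, $\LL_{\D\lr{-}_2}$ and $\LL_{\D\lr{+}}$ in which Teacher has only one kind of move, and the languages of SML and HL.

\begin{theorem}\label{thm:main}
Fix a finite set $\HH$ of non-empty finite graphs. For each of the six languages, the following hold over $\Fr(\HH)$.
\begin{itemize}
\item[(1)] The finite model property holds iff $\HH$ contains a fan.
\item[(2)] Satisfiability is decidable iff $\HH$ contains a spy graph.
\item[(3)] Suppose that $\HH$ contains a spy graph. Then satisfiability is decidable in elementary time if $\HH$ contains a forest, and it is \textsc{Tower}-complete otherwise.
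\end{itemize}
Statements (2) and (3) also hold for satisfiability over the finite frames of $\Fr(\HH)$.
\end{theorem}

So, among these classes, spy points are the only cause of undecidability. For minor-closed classes the statement is simpler. Recall that a graph is \textit{apex} if the removal of some vertex makes it planar.

\begin{corollary}\label{cor:minor}
Let $\mathcal{K}$ be a minor-closed class of finite graphs, and consider the frames whose graphs have all their finite subgraphs in $\mathcal{K}$. Over these frames, each of the six languages has the finite model property iff $\mathcal{K}$ misses a fan, is decidable iff $\mathcal{K}$ misses an apex graph, and is decidable in elementary time iff $\mathcal{K}$ misses a forest.
\end{corollary}

Theorem \ref{thm:main} allows five kinds of behaviour, and Table \ref{tab:examples} shows that all of them occur.

\begin{table}
\centering
\caption{Some instances of the classification.}\label{tab:examples}
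\begin{tabular}{|p{6.2cm}|p{2.1cm}|p{3cm}|}
\hline
\textbf{Condition on finite subgraphs} & \textbf{Finite model property} & \textbf{Satisfiability}\\
\hline
Degree at most $k$ & yes & elementary\\
Path-width at most $k$, for $k\ge2$ & no & elementary\\
Forests & yes & \textsc{Tower}-complete\\
Planar, or embeddable in a fixed surface & no & \textsc{Tower}-complete\\
No $K_5$ minor & no & \textsc{Tower}-complete\\
No $K_6$ minor & no & undecidable\\
\hline
\end{tabular}
\end{table}

\begin{example}
Planar graphs are those that omit $K_5$ and $K_{3,3}$. The graph $K_{3,3}$ is a spy graph and $K_5$ is not. Hence forbidding subdivisions of $K_{3,3}$ alone makes SLL decidable, while forbidding subdivisions of $K_5$ alone does not.
\end{example}

\noindent\textit{Outline.} Section \ref{sec:logic} recalls the logics and reduces satisfiability to models whose components have small diameter. Section \ref{sec:graphs} shows that such models are tree-like when they omit a spy graph. Sections \ref{sec:upper} and \ref{sec:lower} prove the positive and the negative parts of Theorem \ref{thm:main}. Section \ref{sec:conclusion} discusses related work and open problems.

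\section{SLL over Classes of Frames}\label{sec:logic}

We first recall the definitions from \cite{blp}, and then make three observations that are used throughout.

\subsection{Language and Semantics}

\begin{definition}[Language $\LL$]
With $p$ ranging over a countable set of atoms, the formulas of $\LL$ are given by
$$\varphi::=p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\D\varphi\mid\lr{-}_1\varphi\mid\lr{-}_2\varphi\mid\lr{+}\varphi.$$
The duals are $\B$, $[-]_1$, $[-]_2$ and $[+]$. A subscript on $\LL$ lists the modalities allowed in a fragment.
\end{definition}

A \textit{model} $\M=\lr{W,R_1,R_2,V}$ is a frame with a valuation. The links in $R_1$ are conjectured and those in $R_2$ are correct. We call a link \textit{wrong} if it is in $R_1\setminus R_2$, and \textit{missing} if it is in $R_2\setminus R_1$. A \textit{history} is a finite non-empty sequence $S$ of nodes in which consecutive nodes are $R_1$-linked. Extending it by $v$ gives $S;v$. If $S$ uses the link $e$, then $S|_e$ is the part of $S$ before the first use of $e$, so it ends at the source of $e$. The models $\M\ominus e$ and $\M\oplus e$ arise by removing $e$ from $R_1$ and by adding $e$ to $R_1$.

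\begin{definition}[Semantics]
Atoms are evaluated at the last node of the history, the Boolean clauses are standard, and
\begin{center}
\begin{tabular}{|rcl|}
\hline
$\M,S\vDash\D\varphi$ & $\Leftrightarrow$ & $\M,S;v\vDash\varphi$ for some $R_1$-successor $v$ of the last node of $S$\\
$\M,S\vDash\lr{-}_1\varphi$ & $\Leftrightarrow$ & $\M\ominus e,S|_e\vDash\varphi$ for some wrong link $e$ used in $S$\\
$\M,S\vDash\lr{-}_2\varphi$ & $\Leftrightarrow$ & $\M\ominus e,S\vDash\varphi$ for some wrong link $e$ not used in $S$\\
$\M,S\vDash\lr{+}\varphi$ & $\Leftrightarrow$ & $\M\oplus e,S\vDash\varphi$ for some missing link $e$\\
\hline
\end{tabular}
\end{center}
\end{definition}

We write $\M,w\vDash\varphi$ for truth at the one-node history $\lr{w}$, which is the notion that defines SLL in \cite{blp}. A formula is \textit{satisfiable over} a class of frames if $\M,w\vDash\varphi$ for some $w$ and some $\M$ based on a frame in the class. The \textit{finite model property} holds over the class if this frame can always be chosen finite.

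SML and HL are evaluated at nodes and ignore $R_2$. Besides $\D$, SML has a modality $\lr{-}$ that deletes some $R_1$-link. HL has $\D$ and state variables: $x$ is true exactly at the value of $x$, the binder ${\downarrow}x$ assigns the current node to $x$, and $@_x$ moves to the value of $x$. Free variables serve as nominals, and for satisfiability their values may be chosen.

Put $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$. A bound is \textit{elementary} if it is at most a tower of exponentials of fixed height. \textsc{Tower} is the class of problems decidable in time $\tow(f(n))$ for some elementary $f$, with completeness under elementary reductions. Its complete problems are not elementary \cite{schmitz}.

A \textit{structure} is a possibly empty set with two binary relations and finitely many unary predicates. Distances refer to its graph, and substructures are induced. We write $\equiv_q$ for agreement on first-order sentences of quantifier rank at most $q$. The Ehrenfeucht--Fra\"{\i}ss\'e game gives the following \textit{removal principle}. For a finite list $P$ of elements of $A$, the $\equiv_q$-class of $(A,P)$ is determined by the atomic type of $P$ and the $\equiv_q$-class of $A-P$, expanded by $4|P|$ unary predicates that record the links to and from $P$.

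\subsection{Preliminary Observations}

\begin{proposition}\label{prop:closed}
Non-empty subgraphs of spy graphs are spy graphs. If $\HH$ contains no spy graph, then $\Fr(\HH)$ contains every frame whose graph has only spy graphs as non-empty finite subgraphs. The same holds for fans and for forests.
\end{proposition}

\begin{proof}
A subgraph keeps its hub if it contains it, and otherwise any vertex is a hub. Now suppose that a subdivision of $H$ is a spy graph or a fan with hub $a$. If $a$ is a vertex of $H$, it is a hub of $H$. If $a$ subdivides an edge, then either end of that edge is a hub of $H$. So $H$ is of the same kind. Forests are immediate.\qed
\end{proof}

\begin{proposition}\label{prop:fo}
From a formula $\varphi$ of any of the six languages one can compute in elementary time a first-order sentence $\alpha_\varphi$ that holds in exactly the models in which $\varphi$ is satisfied at some node.
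\end{proposition}

\begin{proof}
Take the existential closure of the standard translation \cite{blp,abg,abm}. For SLL, the history $x_0,\dots,x_k$ and the changed links are kept in variables, so the current $R_1$ has a quantifier-free definition. The operator $\lr{-}_1$ becomes a disjunction over $i<k$. Its $i$th member says that $\lr{x_i,x_{i+1}}$ is not in $R_2$ and is not used earlier, records this link as deleted, and continues with the history $x_0,\dots,x_i$. For $\varphi$ of length $n$ the size is $2^{O(n\log n)}$.\qed
\end{proof}

Teacher can act anywhere in a model. However, all that Learner can observe about distant links is their number.

\begin{proposition}\label{prop:local}
Let $\varphi$ be a formula of length $n$ in one of the six languages. If $\M,w\vDash\varphi$, then $\mathcal{N},w\vDash\varphi$ for a submodel $\mathcal{N}$ whose components have diameter at most $6n^2$.
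\end{proposition}

\begin{proof}
Let $\varphi\in\LL$, and let $U$ be the ball of radius $n$ around $w$. Call a link \textit{remote} if it is not in $U\times U$. Select $n$ remote wrong links, or all of them if there are fewer, and do the same for missing links. Let $\mathcal{N}$ be induced by $U$ and the ends of the selected links. A shortest path in $\mathcal{N}$ has at most $2n+1$ vertices in $U$ and at most $4n$ others, which gives the bound on the diameter.

Starting from $\M,w$ and $\mathcal{N},w$, we match modal steps in both directions so that the following holds after $i\le n$ steps. The histories are equal and use at most $i$ links, and the two current models agree on $U$. Their numbers of remote wrong links are equal or both at least $n-i$, and likewise for remote missing links.

Let $i<n$. Every current link belongs to the original $R_1\cup R_2$, so a $\D$-step stays in $U$ and can be copied. A $\lr{-}_1$-step, or any other change inside $U$, can be copied too. A change of a remote link is answered by changing any remote link of the same kind. By induction, $\M,w$ and $\mathcal{N},w$ agree on formulas with at most $n$ nested modalities.

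For SML, use $R_1$-links in place of wrong links. For HL, take the union of the balls of radius $n$ around $w$ and the values of the free variables. The evaluation never leaves this union, and a shortest path in it has at most $(n+1)(2n+1)\le 6n^2$ vertices.\qed
\end{proof}

\section{Graphs without Spies}\label{sec:graphs}

Eppstein \cite{eppstein} proved that in a minor-closed class that misses an apex graph, tree-width is bounded in terms of the diameter. We need a version for subdivisions. For minors, the vertex that sees a grid may be obtained by contracting a connected set. Here it has to be a single vertex of the given graph. The block contraction below follows Hendrey and Wood \cite[Lemma 10]{hw}, and a greedy step produces that vertex.

Fix a dimension $\delta\in\{1,2\}$. A \textit{$k$-grid} in a graph is a family of disjoint, non-empty, connected vertex sets $C_x$, for $x\in\{1,\dots,k\}^\delta$, with an edge between $C_x$ and $C_{x'}$ whenever $x$ and $x'$ differ by one in one coordinate and agree elsewhere. A vertex \textit{watches} the grid if it lies outside it and has a neighbour in every $C_x$. A $k\ell$-grid splits into $k^\delta$ \textit{blocks}, each of which is an $\ell$-grid, and the unions of the blocks form a $k$-grid.

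\begin{lemma}\label{lem:colour}
Let $s,h\ge1$, and let $Y$ be a set of at most $s$ vertices outside an $(sh)^{h+1}$-grid. If every set of the grid has a neighbour in $Y$, then some vertex watches an $h$-grid.
\end{lemma}

\begin{proof}
Colour each index $x$ by a neighbour of $C_x$ in $Y$. Let $\delta=2$. In every column, $h$ of the first $sh$ entries have the same colour. There are at most $s(sh)^h$ choices for this colour and these rows, so $h$ columns make the same choice. We get a monochromatic set $I\times J$ with $|I|=|J|=h$. Divide the rows into $h$ intervals with one member of $I$ each, and divide the columns likewise using $J$. Uniting the sets in each product of intervals gives an $h$-grid watched by the common colour. For $\delta=1$, choose $h$ indices of the same colour and divide into intervals in the same way.\qed
\end{proof}

\begin{lemma}\label{lem:watch}
Let $h\ge2$, $k_1=h$ and $k_{r+1}=k_r^2\,(hk_r^2)^{h+1}$. Suppose that $G-z$ contains a $k_r$-grid in which every set has a vertex at distance at most $r$ from $z$ in $G$. Then some vertex of $G$ watches an $h$-grid.
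\end{lemma}

\begin{proof}
The proof is by induction on $r$. For $r=1$, the vertex $z$ watches the grid. For the step to $r+1$, put $k=k_r$ and $\ell=(hk^2)^{h+1}$. Split the given $k^2\ell$-grid into $k^\delta$ blocks. If each block has a vertex within distance $r$ of $z$, apply the inductive hypothesis to the unions of the blocks.

Otherwise some block $\Gamma$, which is a $k\ell$-grid, has no such vertex. Each set $C$ of $\Gamma$ then has a vertex at distance exactly $r+1$ from $z$, and hence a neighbour $y(C)$ at distance exactly $r$. So $y(C)$ lies outside $\Gamma$ and differs from $z$.

Split $\Gamma$ into $k^\delta$ blocks and visit them in turn. In each block, try to pick a set $C$ whose vertex $y(C)$ has not been picked before. If this always succeeds, add each picked vertex to the union of its block. This gives a $k$-grid in $G-z$ to which the inductive hypothesis applies. If it fails at some block, then every set of that $\ell$-grid has a neighbour among the fewer than $k^2$ vertices already picked. Now Lemma \ref{lem:colour} applies with $s=k^2$.\qed
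\end{proof}

We use three known facts. Every finite planar graph is a minor of a square grid, and a finite graph without a $k\times k$ grid minor has tree-width at most $20^{2k^5}$ \cite{rst}. A graph has tree-width at most $t$ if all its finite subgraphs do \cite{kt}.

\begin{theorem}\label{thm:graph}
For every spy graph $H$ there is an elementary function $f$ such that the following holds for all $r\ge1$. If a finite or infinite graph $G$ omits $H$ and its components have diameter at most $r$, then $G$ has tree-width at most $f(r)$. If $H$ is a fan, then moreover $G$ has no path on $f(r)$ vertices.
\end{theorem}

\begin{proof}
Let $a$ be a hub of $H$, let $\delta=2$, and choose $h\ge2$ such that $H-a$ is a minor of the $h\times h$ grid. Suppose that a vertex $y$ watches an $h$-grid in $G$. Then there are disjoint connected sets $C_v$, for $v\in H$, with $C_a=\{y\}$ and with an edge between $C_u$ and $C_v$ for each edge $uv$ of $H$. Fix these edges. For $v\neq a$, at most three of them end in $C_v$. A spanning tree of $C_v$ has a vertex whose paths to these ends are otherwise disjoint. These paths and the fixed edges form a subdivision of $H$, a contradiction.

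Let $K$ be a component of $G$ and $z\in K$. By Lemma \ref{lem:watch}, $K-z$ has no $k_r$-grid. So all finite subgraphs of $G$, and hence $G$ itself, have tree-width at most $20^{2k_r^5}+1$. This is elementary in $r$, since $k_{r+1}\le k_r^{3h+5}$.

If $H$ is a fan with hub $a$, then $H-a$ is a subgraph of a path, and we repeat the argument with $\delta=1$. Then $K-z$ has no path on $k_r$ vertices, so $K$ has none on $2k_r$ vertices.\qed
\end{proof}

\section{Finite Models and Decision Procedures}\label{sec:upper}

In this section $\varphi$ is a formula of length $n$ in any of the six languages. We use freely that $\Fr(\HH)$ is closed under non-empty subframes.

\subsection{Finite Model Property and Decidability}

\begin{theorem}\label{thm:fmp}
If $\HH$ contains a fan, then the finite model property holds over $\Fr(\HH)$.
\end{theorem}

\begin{proof}
Let $\varphi$ be satisfiable over $\Fr(\HH)$. By Proposition \ref{prop:local} and Theorem \ref{thm:graph}, $\alpha_\varphi$ has a model in this class whose paths have at most $\ell$ vertices, for some $\ell$. It suffices to show that every structure with this bound has, for each $q$, a finite $\equiv_q$-equivalent substructure.

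We use induction on $\ell$, the case $\ell=0$ being trivial. If the structure is connected, remove a longest path $P$. Any two longest paths in a connected graph meet, so the remaining paths have fewer than $\ell$ vertices. Record the links to and from $P$ by unary predicates, shrink the remainder by the inductive hypothesis, and put $P$ back. The removal principle shows that the result is $\equiv_q$-equivalent to the original.

In general, shrink every component in this way. From each of the finitely many $\equiv_q$-classes, keep $q$ components, or all of them if there are fewer. A game of $q$ rounds cannot detect the loss.\qed
\end{proof}

For decidability we use the usual \textit{tree code} of a countable structure of tree-width at most $t$ (cf.\ \cite{courcelle}). By copying bags, introducing elements one at a time and padding with empty bags, we obtain a tree decomposition over the full binary tree in which different elements have different topmost bags. Identify each element with the node of its topmost bag. Colour the elements from the root downwards with $t+1$ colours, so that elements sharing a bag have different colours.

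If $x\ne y$ are linked, then one of them, say $x$, is above the other and lies in every bag between them. Hence
\begin{equation}\label{eq:code}
x\text{ is the nearest element strictly above }y\text{ that has the colour of }x.
\end{equation}
Label each element with its colour, its unary predicates, its loops and, for each colour, its links with the nearest higher element of that colour. The structure is then defined in the labelled tree, with its ancestor order, by first-order formulas of size polynomial in $t$ and with a bounded number of quantifier alternations. Conversely, these formulas define a structure from any labelling.

\begin{theorem}\label{thm:dec}
If the finite set $\HH$ contains a spy graph, then satisfiability and finite satisfiability over $\Fr(\HH)$ are in \textsc{Tower}.
\end{theorem}

\begin{proof}
Put $t=f(6n^2)$, with $f$ from Theorem \ref{thm:graph}. Suppose that $\varphi$ is satisfiable over $\Fr(\HH)$. By Proposition \ref{prop:local} and the L\"owenheim--Skolem theorem, $\alpha_\varphi$ has a countable model in this class of tree-width at most $t$. This model is finite if the original one was.

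Omitting $H$ is expressible in monadic second-order logic (MSO). It says that there are no distinct elements $b_v$, for $v\in H$, and pairwise disjoint sets $Z_{uv}$ avoiding them, for the edges $uv$ of $H$, such that each $Z_{uv}\cup\{b_u,b_v\}$ contains a path from $b_u$ to $b_v$. Finiteness of a set of tree nodes is also expressible.

So we can write, in elementary time, an MSO sentence about the binary tree which says that some labelling with $t+1$ colours codes a (finite) model of $\alpha_\varphi$ that omits all members of $\HH$. This sentence is true iff $\varphi$ is (finitely) satisfiable over $\Fr(\HH)$. Its truth is decidable by Rabin's theorem \cite{rabin}, in time bounded by a tower whose height is linear in its length \cite{thomas}.\qed
\end{proof}

\subsection{Elementary Complexity}

We now show that forbidding a forest leaves only elementarily many first-order types, and turn this into a faster procedure. The counting uses the ideas of Gajarsk\'y et al.\ \cite{gpsst} on model checking in finite graphs. We give the argument in full because our structures may be infinite.

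The first lemma is Gaifman's locality theorem, proved as in \cite[Section 2.5]{ef} with the bounds made explicit. Let $N_r(\bar a)$ be the substructure of elements within distance $r$ of $\bar a$. For $q\ge1$ put
$$r_0=p_0=0,\qquad r_{j+1}=7r_j+3,\qquad p_{j+1}=p_j+q+r_{j+1},\qquad q^+=p_q.$$
Thus $q\le q^+\le 2^{O(q)}$, and $r_j,p_j\le q^+$ for $j\le q$. The \textit{$j$-type} of $a$ is the $\equiv_{p_j}$-class of $(N_{r_j}(a),a)$. A set is \textit{$j$-scattered} if its elements have pairwise distances greater than $4r_j+2$.

\begin{lemma}\label{lem:gaifman}
Suppose that for all $j<q$, all $j$-types $\theta$ and all $e\le q$, the structure $A$ has a $j$-scattered set of $e$ elements of type $\theta$ iff $B$ does. Then $A\equiv_qB$.
\end{lemma}

\begin{proof}
With $j$ rounds left, Duplicator keeps $(N_{r_j}(\bar a),\bar a)\equiv_{p_j}(N_{r_j}(\bar b),\bar b)$. Suppose that $j+1$ rounds are left and, by symmetry, that Spoiler plays $a\in A$. Put $r=r_j$. Each property of $\bar a$ transferred below is expressible in $N_{7r+3}(\bar a)$ with quantifier rank at most $p_{j+1}$.

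If $d(a,\bar a)\le2r+1$, transfer the existence of an $x$ within this distance such that $(N_r(\bar ax),\bar ax)$ is in the $\equiv_{p_j}$-class of $(N_r(\bar aa),\bar aa)$.

Otherwise $N_r(\bar aa)$ is the disjoint union of $N_r(\bar a)$ and $N_r(a)$. It is then enough to find $b$ with $d(b,\bar b)>2r+1$ and with the $j$-type $\theta$ of $a$. Let $e$ be the largest size of a $j$-scattered set of elements of type $\theta$ within distance $2r+1$ of $\bar a$. Then $e\le|\bar a|<q$, and the corresponding number for $\bar b$ is also $e$. If $A$ has a $j$-scattered set of $e+1$ elements of type $\theta$, then so does $B$, and one of its members is a suitable $b$. If not, then $a$ is within $4r+2$ of one of the $e$ elements. In this case transfer the existence of an $x$ of type $\theta$ with $2r+1<d(x,\bar a)\le6r+3$.\qed
\end{proof}

\begin{lemma}\label{lem:types}
For every finite forest $F$ there is an elementary function $g$ such that the structures with $c$ unary predicates whose graphs omit $F$ fall into at most $g(q,c)$ classes of $\equiv_q$.
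\end{lemma}

\begin{proof}
By adding edges we may assume that $F$ is a tree, with $d$ vertices. Let $\rho$ result from $q\ge1$ by applying $(\cdot)^+$ $d$ times, and put $m=\rho d+1$. In a graph, let $X_0$ be the set of all vertices. Let $X_{j+1}$ consist of the vertices $v$ from which there are $m$ paths to $X_j$, of lengths between $1$ and $\rho$, that are disjoint except at $v$. These sets can only shrink when we pass to a subgraph.

(1). \textit{If the graph omits $F$, then $X_d=\emptyset$.} Otherwise send a root of $F$ into $X_d$, and embed the other vertices one at a time, sending those of depth $i$ into $X_{d-i}$. Fewer than $m$ vertices have been used at any stage. So one of the $m$ paths from the image of the parent is free, and we obtain a subdivision of $F$.

(2). \textit{If $X_{j+1}=\emptyset$, then each ball of radius $\rho$ contains at most $(m\rho+1)^\rho$ vertices of $X_j$.} Given $v$, take a maximal family of paths as in the definition of $X_{j+1}$. Their vertices other than $v$ form a set $Z_v$ of size less than $m\rho$. It meets every path of length between $1$ and $\rho$ from $v$ to $X_j$. So a vertex of $X_j$ at distance $i$ from $v$, where $1\le i\le\rho$, is within distance $i-1$ of $Z_v$. By induction on $i$, balls of radius $i$ contain at most $(m\rho+1)^i$ vertices of $X_j$.

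(3). Let $g_j(p,c)$ count the $\equiv_p$-classes of structures with $X_j=\emptyset$. Then $g_0(p,c)=1$. Put $s=(m\rho+1)^\rho+1$, and consider a ball of radius at most $\rho$ in a structure with $X_{j+1}=\emptyset$. Removing its centre and its members of $X_j$ takes away at most $s$ elements and leaves a structure with $X_j=\emptyset$. By the removal principle, such balls with their centres fall into at most
$$b=2^{3s^2+cs}\cdot g_j(p^+,c+4s)$$
classes of $\equiv_{p^+}$. If $p^+\le\rho$, Lemma \ref{lem:gaifman} gives $g_{j+1}(p,c)\le(p+1)^{pb}$. Applying this $d$ times bounds $g_d(q,c)$ by an elementary function, as $d$ is fixed. By (1), this is the required bound.\qed
\end{proof}

Lemma \ref{lem:types} does not tell us how to compute the types. The next proof avoids the need to do so: it guesses how types compose at each node of the tree code, and then checks the guess.

\begin{theorem}\label{thm:elem}
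If the finite set $\HH$ contains a spy graph and a forest, then satisfiability and finite satisfiability over $\Fr(\HH)$ are decidable in elementary time.
\end{theorem}

\begin{proof}
Let $t$ be as in Theorem \ref{thm:dec}. Let $\alpha_\varphi$ be built with $\neg$, $\land$ and $\exists$, with $c$ unary predicates, variables among $x_1,\dots,x_q$, and quantifier rank at most $q$.

Consider the tree code of a structure $A$ that omits all members of $\HH$. For a tree node $u$, let $D_u$ be the set of elements at or below $u$. Let $\partial u$ list, for each colour, the nearest element of that colour strictly above $u$, if there is one. By (\ref{eq:code}), every neighbour of $D_u$ outside $D_u$ is in $\partial u$. Let $A_u$ be induced by $D_u$ and $\partial u$.

The \textit{state} at $u$ of a partial assignment $\gamma$ with values in $D_u$ consists of its domain and the $\equiv_q$-class of $(A_u,\partial u,\gamma)$. Replacing the named elements by unary predicates, Lemma \ref{lem:types} shows that there are at most $K=g(2q+t+1,c+q+t+1)$ states at $u$. Number them so that the empty assignment has state $0$.

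The structure $A_u$ is glued from $A_{u0}$, $A_{u1}$ and a fixed finite part, along named elements only. Combining Duplicator's strategies shows that the state of $\gamma$ at $u$ is determined by the states of its restrictions at the children $u0$ and $u1$, and by the set of variables sent to $u$. Record this dependence in a \textit{table} at $u$, filling unused entries arbitrarily. At the root, $A_u=A$. So for each subformula $\psi$ of $\alpha_\varphi$ there is a set $F_\psi$ of root states such that a total assignment satisfies $\psi$ iff its state is in $F_\psi$.

Now take any labelled tree, with arbitrary tables over $K$ states at its nodes and arbitrary sets $F_\psi$ stored at its root. Elementarily many set variables describe these data. Each total assignment $\bar x$ has a unique \textit{run}. The run is $0$ at every node with no value of $\bar x$ at or below it, and it follows the tables at the finitely many other nodes. Let $\psi^*(\bar x)$ say that the run ends in $F_\psi$ at the root. This MSO formula has elementary size and consists of an existential block followed by a universal one.

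In the sentence of Theorem \ref{thm:dec}, quantify existentially over these data too. Replace $\alpha_\varphi$ by the statement that the structure is non-empty and that all tuples $\bar x$ of elements satisfy $\alpha_\varphi^*$ and the following equivalences, one for each subformula:
\begin{align*}
\psi^*&\leftrightarrow\psi\quad(\psi\text{ atomic}), & (\neg\psi)^*&\leftrightarrow\neg\psi^*,\\
(\psi\land\chi)^*&\leftrightarrow\psi^*\land\chi^*, & (\exists x_i\psi)^*&\leftrightarrow\exists x_i\psi^*.
\end{align*}
Here $x_i$ ranges over elements. If these conditions hold, then by induction each $\psi^*$ is equivalent to $\psi$, so the coded structure satisfies $\alpha_\varphi$. Conversely, the true tables of a model satisfy them. Thus the new sentence also expresses (finite) satisfiability of $\varphi$ over $\Fr(\HH)$.

It has elementary size, and a prenex form with a number of quantifier blocks that is independent of $\varphi$. In the translation into tree automata, the matrix, each block and the final emptiness test cost a bounded number of exponentials \cite{thomas}. Hence the total time is elementary.\qed
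\end{proof}

\section{Infinite Models and Lower Bounds}\label{sec:lower}

We now need formulas that force the intended structure in every model, and yet have models on fans, spy graphs or trees. As in \cite{lr,afhm18,blp}, we mark a node by changing one of its links. Below, \textit{sorts} are pairwise inconsistent conjunctions of literals over atoms reserved for this purpose.

\subsection{Fans and Spy Graphs}

We use a sort $\so{s}$ for the spy, a sort $\so{c}$ for cells, and some auxiliary sorts. A \textit{route} is a word $\pi=\sigma_1\dots\sigma_k$ of sorts other than $\so{s}$, with $\sigma_k=\so{c}$. A \textit{$\pi$-walk} from $u$ is an $R_1$-sequence $u,v_1,\dots,v_k$ in which $v_i$ has sort $\sigma_i$. Put
$$\D_\pi\varphi:=\D(\sigma_1\land\D(\sigma_2\land\dots\land\D(\sigma_k\land\varphi)\dots)),$$
and let $\B_\pi$ be its dual. Table \ref{tab:marks} defines a formula $m$, read as `marked', and an operator $\Each_\pi$. Let $\Init$ be the conjunction of $\so{s}$ and all $\B_\pi\neg m$ with $|\pi|\le9$. For HL, let $\Init$ be just $\so{s}$.

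\begin{table}
\centering
\caption{Marking the end of a walk. For SML, drop the subscript $2$ in the second row.}\label{tab:marks}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Language} & $m$ & $\Each_\pi\varphi$\\
\hline
$\LL_{\D\lr{-}_1}$ & $\B\neg\so{s}$ & $\B_\pi\D(\so{s}\land\lr{-}_1(\so{c}\land m\land\lr{-}_1(\so{s}\land\varphi)))$\\
$\LL_{\D\lr{-}_2}$ & $\B\neg\so{s}$ & $\B_\pi\lr{-}_2m\land[-]_2(\D_\pi m\to\varphi)$\\
$\LL_{\D\lr{+}}$ & $\D\so{s}$ & $\B_\pi\lr{+}m\land[+](\D_\pi m\to\varphi)$\\
HL & $x$ & ${\downarrow}y\,\B_\pi{\downarrow}x\,@_y\varphi$\\
\hline
\end{tabular}
\end{table}

Given $\M$ and $w$, call a node \textit{near} if it ends a $\pi$-walk from $w$ in $\M$ with $|\pi|\le9$. A \textit{marking} of such a walk $w,v_1,\dots,v_k$ is a model with the nodes and valuation of $\M$ (for HL, together with an assignment) in which:
\begin{itemize}
\item[$\bullet$] the $R_1$-links whose target is not of sort $\so{s}$ are those of $\M$, except that $\lr{w,v_1}$ may be absent;
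\item[$\bullet$] $v_k$ is the one near node that satisfies $m$.
\end{itemize}

Let $\Gamma$ be a directed graph whose nodes have sorts other than $\so{s}$. The \textit{standard model} over $\Gamma$ adds a node $w$ of sort $\so{s}$ and, for each $\so{c}$-node $u$, a link $\lr{w,u}$ and a \textit{return link} $\lr{u,w}$. For $\LL_{\D\lr{+}}$, the return links form $R_2$ and the other links form $R_1$. For the other languages, all links are in $R_1$ and $R_2=\emptyset$.

\begin{lemma}\label{lem:mark}
Let $\pi$ be a route with $|\pi|\le9$.
\begin{itemize}
\item[(1)] If $\M,w\vDash\Init\land\Each_\pi\varphi$, then every $\pi$-walk from $w$ has a marking in which $\varphi$ holds at $w$.
\item[(2)] A standard model satisfies $\Init$ at $w$. It satisfies $\Each_\pi\varphi$ there if $\varphi$ holds at $w$ in all markings of all $\pi$-walks from $w$.
\end{itemize}
\end{lemma}

\begin{proof}
(1). Fix a $\pi$-walk $w,v_1,\dots,v_k$. In $\LL_{\D\lr{-}_1}$, the formula extends it to an $\so{s}$-node $z$ and cuts a link, arriving at a $\so{c}$-node with no $\so{s}$-successor. By $\Init$, every $\so{c}$-node of the walk had such a successor. So the link cut is $\lr{v_k,z}$, the only one in the history with a target of sort $\so{s}$. The history is now $w,v_1,\dots,v_k$ again, and its only $\so{s}$-node is the first. Hence the second cut removes $\lr{w,v_1}$, and $\varphi$ holds at $\lr{w}$ in a marking.

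In $\LL_{\D\lr{-}_2}$, SML and $\LL_{\D\lr{+}}$, the first conjunct provides a change of one link that makes $m$ true at $v_k$. By $\Init$, this link goes from $v_k$ to an $\so{s}$-node. The same change can be made at the history $\lr{w}$. It gives a marking in which $\D_\pi m$ holds, so the second conjunct gives $\varphi$. In HL, assign $v_k$ to $x$.

(2). $\Init$ holds by construction. In $\LL_{\D\lr{-}_1}$, follow the return link of $v_k$, cut it, and then cut $\lr{w,v_1}$. In the next three languages, the return links witness the first conjunct. Any change that makes $\D_\pi m$ true affects the return link at the end of a $\pi$-walk, and so produces a marking. HL is immediate.\qed
\end{proof}

In the next two proofs, $D$ denotes the set of $R_1$-successors of $w$ of sort $\so{c}$.

\begin{theorem}\label{thm:nofmp}
If $\HH$ contains no fan, then the finite model property fails over $\Fr(\HH)$ for each of the six languages.
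\end{theorem}

\begin{proof}
Consider the formula
$$\varphi_\infty:=\Init\land\D_{\so{c}}\B_{\so{c}}\bot\land\Each_{\so{c}}\big(\D_{\so{cc}}m\land\B_{\so{c}}(\D_{\so{c}}m\to\B_{\so{c}}m)\big).$$
Let $\Gamma$ have the natural numbers as $\so{c}$-nodes, with links $\lr{i+1,i}$. In a marking of the walk $w,i$, the walk $w,i+1,i$ survives. Moreover, each node of $\Gamma$ has at most one $\so{c}$-successor, and $0$ has none. By Lemma \ref{lem:mark}(2), the standard model satisfies $\varphi_\infty$. Its finite subgraphs are fans, so its frame is in $\Fr(\HH)$ by Proposition \ref{prop:closed}.

Now let $\M,w\vDash\varphi_\infty$ for an arbitrary $\M$, and apply Lemma \ref{lem:mark}(1). Marking $v\in D$ shows that $v$ has an $R_1$-predecessor in $D$. Suppose that $u\in D$ has two distinct successors $v,v'\in D$, where without loss of generality $v\neq u$. When $v$ is marked, the link $\lr{w,u}$ survives, so $v'$ is marked as well. This is impossible. Hence $R_1$ restricted to $D$ is a partial function onto $D$. By the second conjunct it is not total. Therefore $D$ is infinite.\qed
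\end{proof}

A \textit{tile system} has a finite set $T$ of tiles, horizontal and vertical matching relations, an origin tile, and sets $T_e,T_n\subseteq T$ of east and north border tiles. Tiles that match horizontally must agree on membership in $T_n$, and tiles that match vertically must agree on membership in $T_e$. A \textit{tiling} covers $I\times J$, where $I$ and $J$ are non-empty initial segments of $\mathbb{N}$, finite or infinite. It respects the matching relations and has the origin tile at $(0,0)$. The tile at $(i,j)$ is in $T_e$ iff $i+1\notin I$, and in $T_n$ iff $j+1\notin J$.

Take the standard encoding of a deterministic Turing machine by tiles \cite{bgg}, in which row $j$ is the $j$th configuration on empty input. Let the head never cross a border, provide no tile for the rejecting state, and let tiles in $T_n$ carry no state except the accepting one. Then an accepting machine has a finite tiling, and a rejecting machine has no tiling at all. No decidable set contains all accepting machines and no rejecting one.

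\begin{theorem}\label{thm:undec}
If $\HH$ contains no spy graph, then satisfiability and finite satisfiability over $\Fr(\HH)$ are undecidable for each of the six languages.
\end{theorem}

\begin{proof}
Use auxiliary sorts $\so{i},\so{o},\so{e},\so{n}$, for in, out, east and north. The routes $\eta=\so{oeic}$ and $\nu=\so{onic}$ lead to the next cell in the two directions. Given a tile system, treat its tiles as atoms, and let $\varphi_T$ be the conjunction of $\Init$ and the following formulas:
\begin{align*}
(\textit{Spy})\quad & \Each_{\so{c}\eta}\D_{\so{c}}m\ \land\ \Each_{\so{c}\nu}\D_{\so{c}}m\\
(\textit{Square})\quad & \Each_{\so{c}}\B_{\so{c}}\big((\D_{\eta\nu}m\lor\D_{\nu\eta}m)\to(\B_{\eta\nu}m\land\B_{\nu\eta}m)\big)\\
(\textit{Next})\quad & \textstyle\B_{\so{c}}\big((\bigvee T_e\lor\D_\eta\top)\land(\bigvee T_n\lor\D_\nu\top)\big)\\
(\textit{Tiles})\quad & \textstyle\D_{\so{c}}t_0\land\B_{\so{c}}\bigvee_{t\in T}\big(t\land\bigwedge_{t'\neq t}\neg t'\land\B_\eta\bigvee E(t)\land\B_\nu\bigvee N(t)\big)
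\end{align*}
Here $t_0$ is the origin tile, and $E(t)$ and $N(t)$ are the sets of tiles allowed to the east and to the north of $t$.

Let $\M,w\vDash\varphi_T$ for an arbitrary $\M$. By (\textit{Spy}) and Lemma \ref{lem:mark}(1), all $\eta$-walks and $\nu$-walks from $D$ end in $D$. Let an $\eta\nu$-walk and a $\nu\eta$-walk from $u\in D$ end in $v$ and $v'$. If $v\neq v'$, mark one of them that differs from $u$. The link $\lr{w,u}$ survives, so (\textit{Square}) shows that both are marked, a contradiction. Hence $v=v'$.

Start at a node of $D$ that carries $t_0$. By (\textit{Next}), we can follow $\eta$-walks until a tile of $T_e$ appears, or forever. This gives the bottom row of a tiling, and $\nu$-walks give its left column. Membership in $T_n$ is constant along rows and membership in $T_e$ is constant along columns. So, whenever three corners of a unit square are filled, (\textit{Next}) supplies both walks to the fourth, and these end in the same node. By (\textit{Tiles}) we obtain a tiling.

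Conversely, take a finite tiling of $I\times J$. For each position $x$, let $\Gamma$ have the links
$$\so{i}_x\to\so{c}_x\to\so{o}_x,\qquad\so{o}_x\to\so{e}_x\to\so{i}_{x+(1,0)},\qquad\so{o}_x\to\so{n}_x\to\so{i}_{x+(0,1)}.$$
Each of the last two paths is present only if its target position exists. The nodes have the indicated sorts, and $\so{c}_x$ carries the tile at $x$.

Draw $\so{i}_x$, $\so{c}_x$ and $\so{o}_x$ at $4x-(1,1)$, $4x$ and $4x+(1,1)$, and draw the three paths as straight segments. This is a plane drawing of a brick wall. In the standard model every node other than $w$ has at most three neighbours, counting $w$. So its graph is a spy graph, and its frame is in $\Fr(\HH)$ by Proposition \ref{prop:closed}. An $\eta$-walk or $\nu$-walk never ends at its starting cell, and the $\eta\nu$-walks and $\nu\eta$-walks from a cell have the same ends. By Lemma \ref{lem:mark}(2), $\varphi_T$ holds at $w$.

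Thus an accepting machine gives a formula with a finite model over $\Fr(\HH)$, and a rejecting machine gives a formula with no model. Neither satisfiability problem can be decidable.\qed
\end{proof}

\subsection{Trees}

In a tree we can attach many markers to each node, and this lets us simulate all of first-order logic. By a \textit{symmetric tree} we mean a finite tree whose edges are read as a symmetric relation $E$, possibly with unary predicates.

\begin{lemma}\label{lem:sim}
Let $\beta$ be a first-order sentence about a binary relation $E$ and unary predicates, and let $d\ge1$. In each of the six languages one can compute in elementary time a formula $\varphi_\beta$ with the following properties. If $\varphi_\beta$ is satisfiable, then so is $\beta$. If $\beta$ holds in a symmetric tree of radius at most $d$, then $\varphi_\beta$ has a finite model whose graph is a tree.
\end{lemma}

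\begin{proof}
Let $\beta$ use the variables $x_1,\dots,x_k$, each quantified once. Take sorts $\so{c},\so{s}_0,\dots,\so{s}_k$, and define $m_i$ and $M_i$ for $0\le i\le k$ as follows, again dropping the subscript $2$ for SML:
\begin{center}
\begin{tabular}{lll}
$\LL_{\D\lr{-}_1}$:\quad & $m_i=\B\neg\so{s}_i$,\quad & $M_i\psi=\D(\so{s}_i\land\lr{-}_1(m_i\land\psi))$;\\
$\LL_{\D\lr{-}_2}$: & $m_i=\B\neg\so{s}_i$, & $M_i\psi=\lr{-}_2(m_i\land\psi)$;\\
$\LL_{\D\lr{+}}$: & $m_i=\D\so{s}_i$, & $M_i\psi=\lr{+}(m_i\land\psi)$;\\
HL: & $m_i=x_i$, & $M_i\psi={\downarrow}x_i\,\psi$.
\end{tabular}
\end{center}
Write $\D^{\le d}\psi$ for $\psi\lor\bigvee_{1\le j\le d}\D_{\so{c}^j}\psi$, and $\B^{\le d}$ for its dual. Let $(\cdot)^\#$ commute with the Boolean connectives, and put
\begin{align*}
(x_i=x_j)^\#&=\D^{\le d}(m_i\land m_j), & (Ex_ix_j)^\#&=\D^{\le d}(m_i\land\D_{\so{c}}m_j),\\
(Px_i)^\#&=\D^{\le d}(m_i\land p), & (\exists x_i\psi)^\#&=\D^{\le d}M_i\D^{\le d}(m_0\land\psi^\#).
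\end{align*}
Finally, define
$$\varphi_\beta:=\so{c}\land\bigwedge_i\B^{\le2d}\neg m_i\land\bigwedge_i\B^{\le d}M_i\top\land M_0(\B^{\le d}\D^{\le d}m_0\land\beta^\#),$$
leaving out the second conjunct for HL.

Suppose that the first three conjuncts hold at $w$. Let $A$ and $A'$ be the sets of nodes reachable from $w$ through $\so{c}$-nodes in at most $d$ and at most $2d$ steps. Consider a history inside $A'$ that ends at $u\in A$, at a stage when $M_i$ has not been used. We claim that $M_i$ can be executed, and that every execution makes $u$ the only $m_i$-node of $A'$, while preserving the history and all links whose target is not of sort $\so{s}_i$.

For HL this is clear. In the other languages, no node of $A'$ satisfies $m_i$ beforehand. For $\lr{-}_2$, $\lr{-}$ and $\lr{+}$, the changed link must therefore go from $u$ to an $\so{s}_i$-node. For $\lr{-}_1$, cutting any link of the history but the last would lead to a node of $A'$ where $m_i$ still fails. So the last link is cut, which restores the history. In each case the third conjunct provides a suitable link, and the other operators $M_j$ have not touched it. This proves the claim.

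Thus $M_0$ marks $w$, and $\B^{\le d}\D^{\le d}m_0$ says that one can return to $w$ from every node of $A$ in at most $d$ steps. Assume this, and regard $A$ as a structure with $E=R_1\cap A^2$. The translation of $\exists x_i$ visits a node of $A$, marks it and returns to $w$, with the history staying inside $A'$. By induction on $\psi$, the formula $\psi^\#$ holds after such steps iff $\psi$ holds in $A$ under the assignment given by the marks. In particular, $\beta^\#$ holds iff $A\vDash\beta$. This proves the first property.

For the second, let $w$ be a centre of the tree and give all its nodes sort $\so{c}$. Link each node to $k+1$ new leaves, of sorts $\so{s}_0,\dots,\so{s}_k$. For $\LL_{\D\lr{+}}$, these links form $R_2$, and $R_1=E$. Otherwise all links are in $R_1$ and $R_2=\emptyset$. All the assumptions above hold, and $A$ is the given tree. So $\varphi_\beta$ holds at $w$.\qed
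\end{proof}

\begin{theorem}\label{thm:tower}
If $\HH$ contains no forest, then satisfiability and finite satisfiability over $\Fr(\HH)$ are \textsc{Tower}-hard for each of the six languages.
\end{theorem}

\begin{proof}
By the standard encoding of computations, it is \textsc{Tower}-hard to decide, for $n$ in unary, whether given tiles can cover a square of side $\tow(n)$, with a prescribed origin tile and no border conditions. We represent the coordinates by trees, following Frick and Grohe \cite{fg04}.

Using unary predicates $L_0,L_1,L_2$, call $y$ a \textit{child} of $x$ if $Exy$, $L_jx$ and $L_{j+1}y$ hold for some $j$ modulo $3$. In any structure, let $\val_0(x)=0$. Let $\val_{i+1}(x)$ be the number whose binary expansion has a $1$ exactly at the positions $\val_i(y)$, for $y$ a child of $x$. Then $\val_i(x)<\tow(i)$.

We have $\val_{i+1}(x)<\val_{i+1}(y)$ iff some $\val_i$-value occurs among the children of $y$ but not of $x$, and every larger value among the children of $x$ also occurs among those of $y$. By recursion, order and equality of $\val_i$-values are first-order definable by formulas of size $2^{O(i)}$.

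Let $\beta$ first say that some element has no child. Next, for each $i<n$, let it say that for all $x,z$ there is a $y$ whose children have exactly the $\val_i$-values of the children of $x$, together with $\val_i(z)$. By induction on $i\le n$, every number below $\tow(i)$ is then a $\val_i$-value. So zero and successor on $\val_n$-values are definable too. Say that a tile $t$ \textit{sits at} $(j,k)$ if some element labelled $t$ has a child labelled $X$ with $\val_n$-value $j$ and a child labelled $Y$ with $\val_n$-value $k$. Finally, let $\beta$ say that exactly one tile sits at each pair, and that the origin and matching conditions hold.

Every model of $\beta$ yields a covering of the square. Conversely, suppose that a covering is given. Define the tree of a number $j$ recursively: its immediate subtrees are the trees of the positions of the $1$s in $j$. For $j<\tow(i)$ it has height at most $i$, and its root has $\val_i$-value $j$. Take a root with one child for each position $(j,k)$, labelled by its tile. Below this child put the trees of $j$ and $k$, with their roots labelled $X$ and $Y$. Let $L_0,L_1,L_2$ record depth modulo $3$. The result is a symmetric tree of radius at most $n+2$ that satisfies $\beta$.

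Now apply Lemma \ref{lem:sim} with $d=n+2$, and Proposition \ref{prop:closed} for forests.\qed
\end{proof}

\subsection{The Classification}

\begin{proof}[of Theorem \ref{thm:main}]
Statement (1) follows from Theorems \ref{thm:fmp} and \ref{thm:nofmp}. Statement (2) follows from Theorems \ref{thm:dec} and \ref{thm:undec}, and statement (3) from Theorems \ref{thm:dec}, \ref{thm:elem} and \ref{thm:tower}.\qed
\end{proof}

\begin{proof}[of Corollary \ref{cor:minor}]
The class $\mathcal{K}$ is defined by finitely many forbidden minors \cite{rs}. Forbidding a minor amounts to forbidding subdivisions of finitely many graphs, obtained by expanding its vertices into trees. So Theorem \ref{thm:main} applies with some finite $\HH$. By Proposition \ref{prop:closed}, $\HH$ contains a fan, a spy graph or a forest iff $\mathcal{K}$ misses a graph of the same kind.

Every spy graph is apex. Conversely, every apex graph is a minor of a spy graph: replace each vertex of the planar part by a path, attach its edges to distinct vertices of the path in their cyclic order, and use one further vertex for the edge to the apex. Hence $\mathcal{K}$ misses a spy graph iff it misses an apex graph. As forests are apex, this is automatic when $\mathcal{K}$ misses a forest.\qed
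\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}

\textbf{Summary} For frames whose undirected graphs are restricted by finitely many forbidden subdivisions, we have found the exact scope of the two negative results of \cite{blp}. Fans account for the failure of the finite model property, and spy graphs for undecidability. In the decidable cases, trees account for non-elementary complexity. Each of Teacher's three moves has the same boundaries as all three together, and these are also the boundaries of SML and HL.

\vspace{.3cm}

\noindent\textbf{Relevant and Future Research} The closest positive results concern other restrictions on frames. Ten Cate and Franceschet \cite{tcf} prove that HL is decidable on models of bounded out-degree. Areces, Fervari, Hoffmann and Martel \cite{afhm16} use translations into hybrid logic to show that several relation-changing logics are decidable on linear frames, transitive trees, S5 frames and complete frames, and that local sabotage and local swap are decidable under a bound on the out-degree. Decidability on the frames of a given tree-width follows from \cite{rabin,courcelle}. None of these results covers planar frames, where both degree and tree-width are unbounded, and we know of no earlier classification like Theorem \ref{thm:main} for any of the six languages.

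On the graph side, Theorem \ref{thm:graph} extends to subdivisions the theorem of Eppstein \cite{eppstein}, for which \cite{hw} gives much better bounds than ours. The counterpart of its second statement for minors is stated in \cite{dekop}. Frick and Grohe \cite{fg01} combine locality with tree-width for first-order model checking. Gajarsk\'y et al.\ \cite{gpsst} show that omitting a tree gives model checking with elementary dependence on the formula and a collapse of quantifier alternation. Steps (1) and (2) of Lemma \ref{lem:types} are a form of their batched splitter game, and their algorithm, like ours, relies on small descriptions that it does not compute directly.

Several questions remain. Our classes ignore the direction of links, and our lower bounds use links in both directions. It would be useful to have the classification for acyclic frames, which fit the reading of the game as proof search. We have not determined the exact complexity in the elementary cases, nor treated classes that are only closed under subgraphs. Finally, the fixpoint extension of SLL proposed in \cite{blp} does not satisfy Proposition \ref{prop:local}, so its boundaries will need different methods.

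\end{document}
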